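# How much can supervision recover in semiparametric regression on high-dimensional correlated covariates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of expression quantitative trait loci (eQTL) often replace $p$ correlated variants, measured on $n$ subjects, by a few latent factors. It has been argued that the response should guide this step. We determine how much information such supervision can save. We consider all methods that retain the responses, the Gram matrix of the covariates, and $o\{\min(n,p)\}$ adaptively chosen products of the covariate matrix with vectors. The loss is measured by Le Cam's insufficiency.

We assume normal idiosyncratic errors of equal variance and a fixed smooth joint density of factors and response. The factors have comparable strength $\rho$, which diverges at most polynomially in $n$. If the response depends on the factors, the smallest unsupervised loss has exact order $\min(1,\sqrt p/\rho)$, and principal components attain it. Unless the factors are normal with constant covariance given the response, the smallest supervised loss with a budget of at least $n^\varepsilon$ products has exact order $\min\{1,p/(\sqrt n\rho^2)\}$. One supervised pass attains it without knowing the link. In this setting, supervision lowers the factor strength needed for asymptotic sufficiency by a factor $n^{1/4}$, and by no more. For pervasive factors, principal components are already asymptotically sufficient in this sense.

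*Key words and phrases:* Asymptotic sufficiency; Factor models; Lower bounds; Supervised dimension reduction; Weak factors.

## 1 Introduction

Genetic variants near a gene are correlated, and many of them may have small effects on its expression. Sparse regression is then poorly suited to eQTL mapping, and factor models offer an alternative. Fan et al.[2] and Jiang et al.[3] estimate the factors by principal component analysis (PCA) and then fit a multi-index regression. Liu et al.[1] object that the first step ignores the response and may discard what the regression needs. They estimate the factors and the regression jointly, by an alternating algorithm, and develop their theory for pervasive factors. Their argument raises two questions. How much does the unsupervised step discard? How much of it could any supervised algorithm keep?

Other supervised reductions include the screening methods of Bair et al.[4] and Giglio et al.[5], and the supervised singular value decomposition of Li et al.[6]. Fan et al.[7] obtain faster rates than PCA when observed variables nearly determine the factors. On the unsupervised side, Bing et al.[8] bound the risk of principal component regression. These results concern particular estimators and losses. Closest to our question is Cook[9], who derives exactly sufficient reductions in normal inverse regression models. To our knowledge, the information lost under a general link has not been determined, either for PCA or for the best supervised method.

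We answer both questions in terms of Le Cam's insufficiency[10], for a class of algorithms containing those of [1–3]. Each algorithm also retains the responses and the Gram matrix, which in genetics records linkage disequilibrium. Let $\rho$ be the factor strength, so that $\rho\asymp p$ in [1]. Under the conditions of Section 4, which include normal errors and a smooth factor–response density, we have three findings.

First, when the response depends on the factors, an unsupervised reduction can be asymptotically sufficient if and only if $\rho\gg p^{1/2}$. In particular, with pervasive factors the distribution of every supervised estimator can be reproduced after PCA.

Second, outside the normal inverse regression case, a supervised reduction can be asymptotically sufficient if and only if $\rho\gg p^{1/2}n^{-1/4}$. A single pass after PCA reaches this threshold.

Finally, the lower bounds hold even if the link and the factor distribution are known and the algorithm takes $o\{\min(n,p)\}$ steps. Changing the kernel, the weight or the update rule in [1] therefore cannot improve on them.

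Several tools are borrowed. Counting matrix–vector products follows work on PCA and first-order methods[11,12], which bounds estimation error and does not supply the Gram matrix. The conditioning in Lemma 1 is standard for message passing algorithms[13]. Our reconstruction is a random rotation, as in rotation tests[14], and is related to co-sufficient sampling[15]. The role of the second derivative recalls Efron's account of curvature and information loss[16].

Section 2 defines the model and the class of reductions, and Section 3 gives two optimal ones. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2 Model and Reductions

As in [1], independent subjects $i=1,\dots,n$ follow
$$x_i=Bh_i+u_i,\qquad y_i=\psi(\beta_1^Th_i,\dots,\beta_d^Th_i,\epsilon_i),\tag{1}$$
where $x_i\in\mathbb R^p$, $h_i\in\mathbb R^q$ with $q$ fixed, $Eh_i=0$ and $Eh_ih_i^T=I_q$. We take $u_i\sim N(0,\Lambda)$, independent of $(h_i,y_i)$, with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ positive definite. The criterion of [1] is motivated by the case $\Lambda=\sigma^2I$.

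Let $G$ be the law of $(h_i,y_i)$ and let $\theta=(B,\Lambda,G)$. The matrices $X,H,U$ have rows $x_i^T,h_i^T,u_i^T$. Put
$$D=B^T\Lambda^{-1}B,\qquad \rho=\lambda_{\min}(D).$$

A **$k$-step reduction** starts from $X^TX$ and makes at most $k$ queries in turn.

- A *score query* chooses $v\in\mathbb R^p$ and receives $l=Xv$.
- A *loading query* chooses $l\in\mathbb R^n$ and receives $X^Tl$.

In an **unsupervised** reduction, each choice is a measurable function of $X^TX$ and the earlier answers. In a **supervised** reduction it may also depend on $y$. In both cases the output is
$$T=(X^TX,\ y,\ \text{all answers}),$$
and later analysis may use $T$ in any way.

PCA needs $q$ score queries. Sparse PCA and empirical Bayes PCA[17] are also unsupervised reductions. Partial least squares and screening followed by PCA are supervised ones. The algorithm of [1] starts from PCA and then accesses $X$ through products $X^TH^{(j)}$ and $XB^{(j)}$. Running it for $I$ iterations is thus a supervised reduction with $k=(2I+1)q$.

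For a parameter set $\Theta$, we use the following version of insufficiency:
$$\eta(T)=\inf_K\sup_{\theta\in\Theta}E_\theta\,\mathrm{TV}\{P_\theta(X\in\cdot\mid T),\,K(T,\cdot)\}.\tag{2}$$
Here TV is total variation distance, and $K$ ranges over Markov kernels not depending on $\theta$.

If a kernel achieves the value $\eta$, any procedure can be run on a draw from $K(T,\cdot)$ in place of $X$. The law of its output changes by at most $\eta$. So do its power, its coverage, and its risk under any loss in $[0,1]$ depending on $\theta$ and the output.

## 3 Implementation

### 3.1 Two reductions

The *PCA reduction* uses $q$ score queries to obtain $\widehat H$, whose columns are the $q$ leading left singular vectors of $X$ multiplied by $\sqrt n$.

The *one-pass supervised reduction* continues as follows.

- Partition $[-m,m]^{q+1}$ into cubes of side $1/m$.
- For each cube and each monomial in $q+1$ variables of degree at most $\nu$, let $\phi$ be the monomial times the indicator of the cube. Query $\sum_i\phi(\widehat h_i,y_i)x_i$.

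This amounts to a piecewise polynomial inverse regression of the covariates on the scores and the response. The link is never estimated.

### 3.2 Restoring the discarded part

For any reduction, let $\mathcal L\subset\mathbb R^n$ be the span of the vectors $l$ in its queries, and let $N$ be the projection onto $\mathcal L^\perp$. Both types of query determine $X^Tl$. Hence $T$ determines $(I-N)X$ and $X^TNX$.

These determine $X$ up to left multiplication by an element of $\mathbb O(\mathcal L)$, the group of orthogonal matrices fixing every vector in $\mathcal L$. Let $\mu_T$ be the uniform law on this orbit, and put
$$\Delta_\theta=E_\theta\,\mathrm{TV}\{P_\theta(X\in\cdot\mid T),\mu_T\}.$$
A draw from $\mu_T$ simply rotates the residual $NX$ at random. All our upper bounds use this kernel.

### 3.3 Tuning

Given a budget $k\ge n^\varepsilon$ and the constant $M$ in (C3) below, take
$$m=\lceil n^{\varepsilon/(4q+4)}\rceil,\qquad \nu=\lceil(4q+4)(M+1)/\varepsilon\rceil .$$
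The number of queries is then $O(n^{\varepsilon/2})$, and $m^{-\nu}\le n^{-M-1}$.

## 4 Theoretical Properties

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The oracle (Bartlett) scores are
$$\tilde h_i=D^{-1}B^T\Lambda^{-1}x_i=h_i+D^{-1/2}\xi_i,\qquad \xi_i\sim N(0,I_q).$$
Let $\tilde\pi(\cdot\mid y)$ be their conditional density given the response. Let $L(t,y)$ be the ratio of $\tilde\pi(t\mid y)$ to the $N(0,I+D^{-1})$ density, and put $s=\nabla_t\log L$. The matrices $\tilde H$ and $S$ have rows $\tilde h_i^T$ and $s(\tilde h_i,y_i)^T$.

We begin with a finite-sample bound that needs no smoothness of $G$.

**Proposition 1.** *For any reduction with $k\le n-q-2$, any $\theta$, and any event $\mathcal E$ determined by $T$ and $\theta$,*
$$\Delta_\theta\le P_\theta(\mathcal E^c)+\frac12\left\{\frac{q\,E(\|N\tilde H\|^21_{\mathcal E})\,E(\|NS\|_F^21_{\mathcal E})}{n-k-q-1}\right\}^{1/2}.\tag{3}$$

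The bound is a product of two approximation errors. PCA makes the first small, and supervision can make the second small.

Let $J=E|\nabla_h\log\pi(h\mid y)|^2$ be the Fisher information of the conditional density of the factors. We set $J=\infty$ if there is no weakly differentiable conditional density.

**Corollary 1.** *Suppose $E|h_i|^4\le M$.*

*(a) Let $\Lambda=\sigma^2I$. There is $C=C(q,M)$ such that, if $\rho\ge C(1+\sqrt{p/n})$, the PCA reduction has*
$$\Delta_\theta\le 2q\sqrt{pJ}/\rho+C/n.$$

*(b) Let $\Lambda=\sigma^2I$, let all eigenvalues of $D$ be of order $p$, and let $G$ be fixed. If $h_i$ has a conditional density given $y_i$, the PCA reduction has $\Delta_\theta\to0$ as $n,p\to\infty$, even if $J=\infty$.*

*(c) Suppose $1/M\le\lambda_j\le M$, the rows of $B$ have norm at most $M$, $B^TB\succeq pI/M$ and $J\le M$, with $M$ known. If $n\to\infty$ and $\sqrt n/p\to0$, an unsupervised $2q$-step reduction has $\sup_\theta\Delta_\theta\to0$.*

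Part (c) uses the loading and growth conditions of [1] and allows unequal error variances.

The matching bounds require the following conditions.

**(C1)** $G$ is fixed and has all moments. It has a bounded, positive, infinitely differentiable density $g$ on $\mathbb R^{q+1}$. Each partial derivative of $\log g$ grows at most polynomially.

**(C2)** $\Lambda=\sigma^2I$, and $\Theta$ consists of all $B$ with $B^TB=\sigma^2D$, for a given diagonal $D$ with $\lambda_{\max}(D)\le M\rho$.

**(C3)** $n,p,\rho\to\infty$, $\rho\le n^M$ and $k=o\{\min(n,p)\}$.

Under (C2), only the orientation of $B$ is unknown. A competing reduction may therefore use $G$, $D$ and $\sigma$, whereas those of Section 3 use none of them. The sign convention for $B$ in [1] can be restored by changing the signs of the factors. Some restriction on $k$ is necessary, since $\min(n,p)$ queries reveal $X$.

Let $\eta_{\rm U}(k)$ and $\eta_{\rm S}(k)$ be the infima of (2) over unsupervised and supervised $k$-step reductions.

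**Theorem 1.** *Assume (C1)–(C3), $k\ge q$, and that $y_i$ is not independent of $h_i$. Then*
$$\eta_{\rm U}(k)\asymp\min\Big(1,\frac{\sqrt p}{\rho}\Big),$$
*and the PCA reduction attains this order.*

**Theorem 2.** *Assume (C1)–(C3) and $k\ge n^\varepsilon$ for some fixed $\varepsilon>0$. Assume also that the law of $h_i$ given $y_i=y$ is not of the form $N\{\mu(y),\Sigma\}$ with $\Sigma$ free of $y$. Then*
$$\eta_{\rm S}(k)\asymp\min\Big(1,\frac{p}{\sqrt n\,\rho^2}\Big),$$
*and the one-pass supervised reduction attains this order. The lower bound does not need $k\ge n^\varepsilon$.*

The implied constants depend only on $G$, $M$ and $\varepsilon$, and the bounds hold for all large $n$.

**Remark 1.** The exception in Theorem 2 is necessary. If $h\mid y\sim N\{\mu(y),\Sigma\}$, the likelihood depends on $X$ only through $X^TX$ and $\sum_ix_i\mu(y_i)^T$. With $\mu$ known, $q$ loading queries then give $\eta=0$. This is the structure behind principal fitted components[9]. Theorem 2 shows that no other law satisfying (C1) permits exact sufficiency under (C2)–(C3).

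**Remark 2.** We prove the lower bounds with the supremum in (2) replaced by an average over the uniform prior on $\Theta$. Take $K$ to be the conditional law of $X$ given $T$ under that prior. The average then equals the expected TV distance between the posteriors of $B$ given $T$ and given $(X,y)$. Conversely, the triangle inequality bounds this distance by $2\eta(T)$ under any prior. Both theorems therefore also give the exact order of the unavoidable posterior error under the uniform prior.

**Remark 3.** The thresholds have a simple explanation. For strong enough factors, every admissible span $\mathcal L$ misses the oracle scores by about $\kappa=\sqrt p/\rho$. Expand the log-likelihood in the missed part. The linear term fluctuates by $\kappa$, and supervision can remove it by placing $S$ approximately in $\mathcal L$. The quadratic term fluctuates by $\kappa^2/\sqrt n$. Its matrix has rank of order $n$, so $o(n)$ queries cannot remove it.

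## 5 Examples

Take standardized normal factors and $y_i=\psi_0(\beta h_i)+\epsilon_i$, with nondegenerate normal $\epsilon_i$. Condition (C1) holds when $\psi_0$ is smooth with polynomially bounded derivatives. If $h\mapsto\psi_0(\beta h)$ is not affine, then $\nabla_h^2\log g$ varies with $y$, and both theorems apply.

This covers the trigonometric links in Ymodels II and III of [1]. Their linear Ymodel IV falls under Theorem 1 and Remark 1. Their Ymodel I is not smooth and lies outside (C1).

Table 1 specializes the theorems to $p\asymp n$ and $\rho=p^a$. This strength arises when each factor loads on its own block of about $p^a$ variants. PCA recovers the span of the factors consistently in every row, by Lemma 2, so the thresholds are distinct from the threshold for consistency.

*Table 1: Order of the smallest insufficiency when both theorems apply, $p\asymp n$ and $\rho=p^a$.*

| Factor strength | Unsupervised | Supervised |
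|---|---|---|
| $a=1$, as in [1] | $p^{-1/2}$ | $p^{-3/2}$ |
| $1/2<a<1$ | $p^{1/2-a}$ | $p^{1/2-2a}$ |
| $1/4<a\le1/2$ | $1$ | $p^{1/2-2a}$ |
| $0<a\le1/4$ | $1$ | $1$ |

## 6 Discussion

Under the conditions of both theorems, supervision decides whether a reduction can be asymptotically sufficient exactly when $p^{1/2}n^{-1/4}\ll\rho\lesssim p^{1/2}$. The pervasive regime lies above this range. There, any asymptotic advantage of the method of [1] in inference on $\theta$ is also available to a suitable second stage after PCA. Below this range, no algorithm in our class retains all the information. We do not claim that the algorithm of [1] attains the rate in Theorem 2.

The results have three limitations. First, normality of $u_i$ is essential to the proofs, so they do not apply directly to discrete genotypes. Second, the upper bounds concern inference on $\theta$ and do not cover losses involving the realized $H$. Third, the lower bounds concern sufficiency and posterior distributions. They do not assert an equally large gap in risk, since Le Cam's deficiency can be smaller than insufficiency.

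## Supplementary Materials

Constants $C$ may change from line to line. When $\Lambda=\sigma^2I$, we rescale so that $\sigma=1$.

### A. The conditional law and Proposition 1

Call $X$ *$\mathcal M$-uniform* if it is uniformly distributed on one orbit of $\mathbb O(\mathcal M)$.

**Lemma 1.** *(i) Let $X$ be $\mathcal M$-uniform, and fix $v$ and $l$. Given $Xv$, it is $(\mathcal M+\mathbb RXv)$-uniform. Given $X^Tl$, it is $(\mathcal M+\mathbb Rl)$-uniform.*

*(ii) For any reduction, $P_\theta(X\in\cdot\mid T)$ has density $f_\theta\propto\prod_iL(\tilde h_i,y_i)$ with respect to $\mu_T$.*

*Proof.* (i) Write $X=OX_0$ with $O$ Haar distributed on $\mathbb O(\mathcal M)$. Given $OX_0v$, the matrix $O$ is uniform on a coset of the stabilizer of that vector. This is the first claim.

For the second, $X^Tl$ is a maximal invariant of the subgroup $\mathbb O(\mathcal M+\mathbb Rl)$ acting on the orbit. Indeed, two matrices with the same Gram matrix and the same projection on $\mathcal M+\mathbb Rl$ differ by an element of that subgroup.

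(ii) Let $P_0$ be the model with the same $B$, $\Lambda$ and law of $y_i$, but with $h_i\sim N(0,I)$ independent of $y_i$. In both models $x_i-B\tilde h_i$ has the same law and is independent of $(\tilde h_i,y_i)$. Hence $dP_\theta/dP_0=\prod_iL(\tilde h_i,y_i)$.

Under $P_0$, $X$ is $\{0\}$-uniform given $(X^TX,y)$. By (i) and induction, its law given $T$ is $\mu_T$. Bayes' formula finishes the proof. ∎

**Proof of Proposition 1.** Fix $T$. Let $n'=\dim\mathcal L^\perp$ and identify $\mathcal L^\perp$ with $\mathbb R^{n'}$. Both $(I-N)\tilde H$ and $\Gamma=(\tilde H^TN\tilde H)^{1/2}$ are constant on the orbit. Under $\mu_T$, the matrix $N\tilde H$ has the law of $O(\Xi)\Gamma$, where $\Xi$ is an $n'\times q$ standard normal matrix and $O(\Xi)=\Xi(\Xi^T\Xi)^{-1/2}$. We may thus regard $f_\theta$ as a function $f$ of $\Xi$.

Use bases in which $\Xi$ is diagonal, with singular values $\sigma_a$. The derivative of $O$ in a direction $\dot\Xi$ has entries
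$$\frac{\dot\Xi_{ab}-\dot\Xi_{ba}}{\sigma_a+\sigma_b}\quad(a\le q),\qquad \frac{\dot\Xi_{ab}}{\sigma_b}\quad(a>q).$$
Its Frobenius norm is at most $\|\dot\Xi\|_F/\sigma_{\min}(\Xi)$. By the chain rule,
$$\|\nabla\log f\|_F\le\|\Gamma\|\,\|NS\|_F/\sigma_{\min}(\Xi).$$

Gross's inequality[18] states that $E(f\log f)\le\frac12E(f\|\nabla\log f\|_F^2)$ for a density $f$ with respect to a standard normal law, provided $\sqrt f$ is in the Gaussian Sobolev space. That proviso holds here. The function $f$ lies between positive constants, is smooth outside a set of codimension at least three, and has square integrable gradient because
$$E\sigma_{\min}^{-2}(\Xi)\le E\,\mathrm{tr}(\Xi^T\Xi)^{-1}=q/(n'-q-1).$$

Since $\Xi^T\Xi$ is independent of $O(\Xi)$, we obtain
$$\mathrm{KL}\{P_\theta(\cdot\mid T),\mu_T\}\le\frac{q\,\|N\tilde H\|^2\,E_\theta(\|NS\|_F^2\mid T)}{2(n-k-q-1)}.$$
Apply Pinsker's inequality $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ on $\mathcal E$, and then the Cauchy–Schwarz inequality. ∎

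### B. Upper bounds

When $\Lambda=I$, complete $V=BD^{-1/2}$ to an orthogonal matrix $(V,V_\perp)$ and put
$$A=XV=\tilde HD^{1/2},\qquad Z=XV_\perp,\qquad p'=p-q,\qquad W=ZZ^T-p'I .$$
The entries of $Z$ are independent standard normal and are independent of $(A,y)$. Direct calculation gives $EW^2=p'(n+1)I$. Moreover, $\|W\|\le C(n+\sqrt{np})$ with probability at least $1-2\exp(-n)$ [19, Theorem 4.6.1].

Define
$$\mathcal E=\{nI/2\preceq\tilde H^T\tilde H\preceq2nI,\ \ \|W\|\le n\rho/(8q)\}.$$
This event is determined by $X^TX$ and $\theta$. Suppose $\rho\ge C(1+\sqrt{p/n})$ and $E|h_i|^{4a}<\infty$ for an integer $a\ge1$. Markov's inequality for the $2a$-th central moments of the entries of $\tilde H^T\tilde H/n$ then gives
$$P(\mathcal E^c)=O(n^{-a}).\tag{4}$$

**Lemma 2.** *Let $\Lambda=I$, and let $R=(I-\widehat H\widehat H^T/n)\tilde H$ have rows $r_i^T$. On $\mathcal E$, $\|R\|_F\le\sqrt n/4$. Also, for every $j\ge2$,*
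$$E(\|R\|_F^21_{\mathcal E}\mid\tilde H,y)\le\frac{8qp}{\rho^2},\qquad E(|r_i|^j1_{\mathcal E}\mid\tilde H,y)\le C_j(1+|\tilde h_i|)^j\frac p{n\rho^2}.$$

*Proof.* Put $A_0=A(A^TA)^{-1/2}$. Let $(m_a,o_a)$ be the eigenpairs of $XX^T-p'I=AA^T+W$, in decreasing order. For $a>q$, Weyl's inequality gives $|m_a|\le\|W\|$, and the eigenvalue equation gives
$$o_a^TA_0(A^TA-m_aI)=-o_a^TWA_0 .$$
On $\mathcal E$ we have $A^TA\succeq n\rho I/2$. Since $\tilde H=A_0(A^TA)^{1/2}D^{-1/2}$, it follows that $|o_a^T\tilde H|\le2|o_a^TWA_0|/(\sqrt n\rho)$. Summing the squares over $a>q$,
$$\|R\|_F\le2\|WA_0\|_F/(\sqrt n\rho).$$
The first two claims follow, using $E(\|WA_0\|_F^2\mid A,y)=qp'(n+1)$.

For the last claim, split $R$ into $A_0A_0^TR$ and $(I-A_0A_0^T)R$. On $\mathcal E$, row $i$ of the first part has norm at most $\sqrt{2/n}\,|\tilde h_i|\,\|R\|_F$.

Replacing $Z$ by $OZ$, with $O\in\mathbb O(\mathrm{col}\,A)$, preserves its conditional law and $\mathcal E$, and sends $R$ to $OR$. Averaging over $O$ bounds the $j$-th moment of row $i$ of the second part by $C_j(\|R\|_F/\sqrt n)^j$. On $\mathcal E$, we have $(\|R\|_F/\sqrt n)^j\le\|R\|_F^2/n$, which completes the proof. ∎

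**Proof of Corollary 1.** Differentiating the convolution in two ways gives
$$\nabla\log\tilde\pi(\tilde h\mid y)=-D^{1/2}E(\xi\mid\tilde h,y)=E\{\nabla\log\pi(h\mid y)\mid\tilde h,y\},\tag{5}$$
where the second identity requires $J<\infty$. Integration by parts gives
$$E|s|^2=E|\nabla\log\tilde\pi|^2-\mathrm{tr}(I+D^{-1})^{-1}\le J .$$

(a) Use (3), (4), Lemma 2 and $E\|NS\|_F^2\le nJ$. The case $n<4q+2$ is absorbed in $C/n$.

(b) Translation is continuous in $L^1$. Hence the law of $(\xi,\tilde h,y)$ converges in total variation to $N(0,I)\otimes G$. As $\xi$ has all moments, $E|E(\xi\mid\tilde h,y)|^2\to0$. By (5), $E|s|^2=o(p)$, and the proof of (a) gives $\Delta_\theta\to0$.

(c) Let $\widehat X$ be the best rank-$q$ approximation to $X$, with right singular vectors $\widehat V$. Let $\hat\lambda_j$ be the larger of $1/M$ and the mean square of column $j$ of $X-\widehat X$. Both $\widehat V$ and $\widehat\Lambda=\mathrm{diag}(\hat\lambda_j)$ are functions of $X^TX$. Query $X\widehat V$ and $X\widehat\Lambda^{-1}\widehat V$.

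Put $\delta=1+\sqrt{p/n}$. We have $\|X-\widehat X\|\le\|U\|=O_P(\sqrt n\delta)$, and hence $\|\widehat X-HB^T\|_F=O_P(\sqrt n\delta)$. The matrix $\check B=\widehat X^TH(H^TH)^{-1}$ has its columns in $\mathrm{col}\,\widehat V$ and satisfies $\|\check B-B\|_F=O_P(\delta)$. With $j$ indexing columns,
$$|\hat\lambda_j^{1/2}-\lambda_j^{1/2}|\le n^{-1/2}|(\widehat X-HB^T)_j|+\big|n^{-1/2}|U_j|-\lambda_j^{1/2}\big| .$$
The squares of the right side sum to $O_P(\delta^2)$. As the rows of $B$ are bounded, $\|\widehat\Lambda^{-1}\check B-\Lambda^{-1}B\|_F=O_P(\delta)$.

Now $N\widehat X=0$ and $NX\widehat\Lambda^{-1}\check B=0$, so
$$N\tilde H=N(X-\widehat X)(\Lambda^{-1}B-\widehat\Lambda^{-1}\check B)D^{-1}.$$
Its norm is $O_P(\sqrt n\delta^2/p)=O_P(\sqrt n/p+n^{-1/2})$, uniformly in $\theta$. Apply (3) with the event $\{\|N\tilde H\|\le\tau\}$, let $n\to\infty$, and then let $\tau\downarrow0$. ∎

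Let $\tilde g(t,y)=Eg(t-D^{-1/2}\xi,y)$ be the density of $(\tilde h_i,y_i)$. Then $s=\nabla_t\log\tilde g+(I+D^{-1})^{-1}t$.

**Lemma 3.** *Under (C1) and for $\rho\ge1$, each derivative of $\log\tilde g$ is bounded by a polynomial not depending on $D$. As $\rho\to\infty$, it converges locally uniformly to the corresponding derivative of $\log g$.*

*Proof.* Each $|\partial^\alpha g|$ is at most a polynomial times the bounded function $g$. We may therefore differentiate under the expectation, and $\partial^\alpha\tilde g\to\partial^\alpha g$ locally uniformly. Also,
$$|\partial^\alpha\tilde g|/\tilde g\le CE^*(1+|t|+|y|+|\xi|)^C,$$
where $E^*$ tilts the law of $\xi$ by $g(t-D^{-1/2}\xi,y)/\tilde g(t,y)$.

We have $E^*\exp(|\xi|^2/4)\le C/\tilde g(t,y)$. By Jensen's inequality, $-\log\tilde g$ is bounded above by a polynomial. Thus every moment $E^*|\xi|^j$ is polynomially bounded. Finally, the derivatives of $\log\tilde g$ are polynomials in the ratios $\partial^\alpha\tilde g/\tilde g$. ∎

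**Upper bounds in Theorems 1 and 2.** We may assume that the stated rate is less than one. Then $\rho/(1+\sqrt{p/n})\to\infty$, so (4) holds for every $a$. Since $\rho\le n^M$, the term $P(\mathcal E^c)$ is negligible. For Theorem 1, use (3), Lemma 2 and $J<\infty$.

For Theorem 2, write $\tilde H-R=\widehat HF$. On $\mathcal E$, the eigenvalues of $F^TF=(\tilde H^T\tilde H-R^TR)/n$ lie in $[1/4,2]$. On each cube, replace $(t,y)\mapsto s(F^Tt,y)$ by its Taylor polynomial of degree $\nu$. Outside the box, replace it by zero. Let $\Psi_i$ be the resulting value at $(\widehat h_i,y_i)$.

The matrix $\Psi$ with rows $\Psi_i^T$ has its columns in $\mathcal L$, so $\|NS\|_F\le\|S-\Psi\|_F$. By Lemma 3, on $\mathcal E$,
$$|s(\tilde h_i,y_i)-\Psi_i|\le C(|r_i|+m^{-\nu})(1+|\tilde h_i|+|r_i|+|y_i|)^C .$$
This also holds outside the box, because the last bracket is then at least $m/2$.

Lemma 2 and the tuning in Section 3.3 now give
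$$E(\|NS\|_F^21_{\mathcal E})\le C(p/\rho^2+nm^{-2\nu})\le Cp/\rho^2 .$$
Since $\|N\tilde H\|\le\|R\|_F$, inequality (3) yields $\Delta_\theta\le Cp/(\sqrt n\rho^2)$. ∎

### C. Lower bounds

Assume (C1)–(C3). Let $(V,V_\perp)$ be Haar distributed and put $B=VD^{1/2}$. All probabilities now include this prior. Set
$$\kappa=\min(\sqrt p/\rho,\sqrt n).$$
The next lemma shows that no small subspace chosen from the data comes much closer than $\kappa$ to the oracle scores. Its proof is an integration by parts in the spirit of the van Trees inequality[20].

**Lemma 4.** *Fix a unit vector $e\in\mathbb R^q$. Let $\mathcal M_0\subset\mathbb R^n$ be a subspace of dimension at most $k+q$, chosen using $(X,y)$ and independent randomness. Put $\mathcal M=\mathcal M_0+\{\tilde He':e'\perp e\}$, and let $z$ be the projection of $\tilde He$ on $\mathcal M^\perp$. Then, for $\tau>0$,*
$$P(|z|\le\tau\kappa)\le C\tau+o(1).$$

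*Proof.* We have $X=(A,Z)(V,V_\perp)^T$, where $(A,y)$, $Z$ and $(V,V_\perp)$ are independent. Put
$$d_e=|D^{1/2}e|\asymp\sqrt\rho,\qquad \bar e=D^{1/2}e/d_e,\qquad a=A\bar e,$$
and let $\Pi$ be the projection onto $\mathcal M^\perp$. Then $\{\tilde He':e'\perp e\}=\{Ae':e'\perp\bar e\}$ and $\Pi a=d_ez$.

For $j\le p'$, consider the rotations of $\mathbb R^p$ in the plane spanned by $(\bar e,0)$ and coordinate vector $q+j$. Multiply both $(A,Z)$ and $(V,V_\perp)$ on the right by such a rotation. This preserves $X$, $\mathcal M$ and the product of Lebesgue and Haar measures. Its generator $\partial_j$ satisfies
$$\partial_ja=Z_j,\qquad\partial_jZ_j=-a,\qquad\partial_j\tilde H=Z_je^T/d_e .$$
The derivative of the log joint density is therefore $Z_j^T(a+\tilde\gamma/d_e)$, where $\tilde\gamma_i=e^T\nabla_t\log\tilde g(\tilde h_i,y_i)$.

Let $\phi=(|\Pi a|^2+d_e^2\tau^2\kappa^2)^{1/2}$ and $\chi_j=Z_j^T\Pi a/\phi$. Then
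$$\partial_j\chi_j=\frac{|\Pi Z_j|^2-|\Pi a|^2}{\phi}-\frac{(Z_j^T\Pi a)^2}{\phi^3}.$$
Integrating by parts along the circular orbits gives $E\partial_j\chi_j=-E\{\chi_jZ_j^T(a+\tilde\gamma/d_e)\}$. Sum over $j$ and use $ZZ^T=W+p'I$. The terms $p'|\Pi a|^2/\phi$ cancel, leaving
$$E\frac{\|\Pi Z\|_F^2-|Z^T\Pi a|^2/\phi^2}{\phi}=-E\frac{a^T\Pi(Wa+ZZ^T\tilde\gamma/d_e)}{\phi}.\tag{6}$$

We have $E|a|^2\le Cn\rho$, $E|\tilde\gamma|^2\le Cn$ and $E(ZZ^T)^2=p'(p'+n+1)I$. Thus the right side of (6) is at most
$$E|Wa|+E|ZZ^T\tilde\gamma|/d_e\le C\{n\sqrt{p\rho}+\sqrt{np(n+p)/\rho}\}\le\frac{Cnp}{\sqrt\rho\,\kappa}.$$

The numerator on the left of (6) is nonnegative. It is also at least $\|Z\|_F^2-(k+2q)\|Z\|^2$, which exceeds $np/2$ with probability tending to one by (C3). On $\{|z|\le\tau\kappa\}$ we have $\phi\le\sqrt2d_e\tau\kappa$. Substituting these bounds in (6) proves the lemma. ∎

**Lower bounds in Theorems 1 and 2.** Fix a reduction and a kernel $K$. Let $\eta$ now denote the prior average of the expected distance in (2). We may assume $\eta\le1/64$.

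*Step 0: choices.* For Theorem 1, choose a unit vector $e$ with
$$v_1=E\,\mathrm{var}\{e^T\nabla_h\log g(h,y)\mid h\}>0.$$
Such an $e$ exists, since otherwise $g$ would factorize. Put $t=\tau\min(1,\sqrt p/\rho)$ and $\delta=t$.

For Theorem 2, choose a unit vector $e$ with
$$v_2=\mathrm{var}\{e^T\nabla_h^2\log g(h,y)\,e\}>0.$$
Such an $e$ exists, since a constant Hessian gives the excluded normal case. Put $t=\tau\min(n^{1/4},\sqrt p/\rho)$ and $\delta=t^2/\sqrt n$.

The constant $\tau\in(0,1)$ will be fixed at the end. In both cases $t\le\tau\kappa$, and it suffices to prove $\eta\gtrsim\delta$.

*Step 1: near sufficiency makes the likelihood nearly constant on a sphere.* Draw $B'$ from the posterior of $B$ given $T$, using independent randomness. Since $(B',T)$ and $(B,T)$ have the same law, the triangle inequality through $K$ gives
$$E\int|f_B-f_{B'}|\,d\mu_T\le4\eta .\tag{7}$$

Take $\mathcal M_0=\mathcal L+\mathrm{col}(XB')$, and define $\mathcal M$ and $z$ as in Lemma 4. Let $\omega$ be a uniform unit vector in
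$$\mathcal N=\{\mathcal L+\mathrm{col}(XB')+\mathrm{col}\,\tilde H\}^\perp=(\mathcal M+\mathbb Rz)^\perp,$$
which has dimension $n'=n-o(n)$. If $|z|\ge t$, put
$$w=\{(1-t^2/|z|^2)^{1/2}-1\}z,\qquad z_\pm=z+w\pm t\omega .$$
Otherwise put $w=0$ and $z_\pm=z$. In both cases $|z_\pm|=|z|$ and $|w|\le t$.

Fix $(B,B',T)$, and temporarily let $X\sim\mu_T$. Condition further on $XB'$ and on $\tilde He'$ for $e'\perp e$. By Lemma 1(i), $X$ is then $\mathcal M$-uniform. On this orbit $f_{B'}$ and $\tilde H-ze^T$ are constant, so $f_B$ is a function $f_B(z)$. The vector $z$ is uniform on a sphere in $\mathcal M^\perp$. So are $z_\pm$, because their construction commutes with rotations. Hence
$$E_{\mu_T}|f_B(z_\pm)-f_B(z)|\le2\int|f_B-f_{B'}|\,d\mu_T .\tag{8}$$

Under the actual law, $X$ has density $f_B$ given $(B,B',T)$. By (7) and (8), the ratios $Q_\pm=f_B(z_\pm)/f_B(z)$ satisfy
$$E|Q_\pm-1|\le8\eta.\tag{9}$$
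With $\ell_i(x)=\log L(\tilde h_i+xe,y_i)$, we have on $\{|z|\ge t\}$
$$\log Q_\pm=\sum_i\{\ell_i(w_i\pm t\omega_i)-\ell_i(0)\}.\tag{10}$$

*Step 2: a good event.* Let $\tilde H_\pm=\tilde H+(z_\pm-z)e^T$. By (7) and (8), the probabilities of any event for $(\tilde H_\pm,y)$ and for $(\tilde H,y)$ differ by at most $8\eta$.

For each fixed $j$, the $j$-th empirical moment of $(\tilde h_i,y_i)$ is bounded by a constant with probability tending to one. The point $\tilde h_i+w_ie$ is the midpoint of the $i$-th rows of $\tilde H_+$ and $\tilde H_-$. By convexity,
$$n^{-1}\sum_i(1+|\tilde h_i|+|y_i|+|w_i|)^j\le C_j\tag{11}$$
with probability at least $1-16\eta-o(1)$.

Fix $j$ large enough for the polynomial bounds in Lemma 3 on the first four derivatives of $\ell_i$, and for their fourth powers. Let $\mathcal G$ be the intersection of (11) with $\{|z|\ge t\}$. This event does not involve $\omega$, and Lemma 4 gives
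$$P(\mathcal G^c)\le16\eta+C\tau+o(1).\tag{12}$$
On $\mathcal G$, the mean value theorem and the Cauchy–Schwarz inequality give, for $a=1,2$,
$$\sum_i\{\ell_i^{(a)}(w_i)-\ell_i^{(a)}(0)\}^2\le C|w|\sqrt n=o(n).\tag{13}$$
Below, $E_\omega$ integrates over the auxiliary unit vectors only. We use $E_\omega|\omega_i|^a\le C_an^{-a/2}$ for all $a>0$.

*Step 3: the linear term survives every unsupervised reduction.* On $\mathcal G$, Taylor expansion of (10) gives
$$\log(Q_+/Q_-)=Y+\mathrm{Rem},\qquad Y=2t\sum_i\ell_i'(w_i)\omega_i,$$
where $E_\omega|\mathrm{Rem}|\le Ct^3/\sqrt n\le C\tau^2\delta$.

The vector $\{\ell_i'(0)\}_i$ equals $Se$. Write $Se=\bar s+\zeta$, with $\bar s=E(Se\mid B,X)$. The $\zeta_i=\tilde\gamma_i-E(\tilde\gamma_i\mid\tilde h_i)$ are i.i.d. with bounded fourth moments. Given $(B,X)$, they are independent and centered.

Let $\gamma=e^T\nabla_h\log g(h,y)$. By (5) and the independence of $\xi$ from $(h,y)$, we have $E(\tilde\gamma\mid\tilde h)=E\{E(\gamma\mid h)\mid\tilde h\}$. Jensen's inequality and Lemma 3 therefore give
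$$E\zeta_1^2\ge E\tilde\gamma_1^2-E\{E(\gamma\mid h)\}^2\to v_1 .$$

Let $P_1$ be the projection onto $\mathcal L+\mathrm{col}\,\tilde H+\mathbb R\bar s$. Because the reduction is unsupervised, $P_1$ is a function of $(B,X)$. Thus
$$E|P_1\zeta|^2=E\sum_i(P_1)_{ii}\zeta_i^2\le\{(k+q+1)\,nE\zeta_1^4\}^{1/2}=o(n).$$
The squared distance from $Se$ to $\mathcal L+\mathrm{col}\,\tilde H$ is consequently at least $n\{v_1-o_P(1)\}$.

Given $(B,B',T,\tilde H)$, the matrix $X$ is $(\mathcal L+\mathrm{col}\,\tilde H)$-uniform, because $f_B$ is constant on that orbit. Adding $\mathrm{col}(XB')$ thus removes an expected fraction at most $q/(n-k-q)$ of this squared distance.

Together with (13), this shows that on $\mathcal G$, outside an event of probability $o(1)$,
$$E_\omega Y^2\ge v_1\delta^2,\qquad E_\omega Y^4\le3(E_\omega Y^2)^2 .$$

*Step 4: the quadratic term survives every supervised reduction.* Take a conditionally independent copy $\omega'$ of $\omega$, with ratios $Q'_\pm$. On $\mathcal G$,
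$$\log\frac{Q_+Q_-}{Q_+'Q_-'}=Y+\mathrm{Rem},\qquad Y=t^2\sum_i\ell_i''(w_i)(\omega_i^2-\omega_i'^2).$$
The constant and odd terms have cancelled, so $E_\omega|\mathrm{Rem}|\le Ct^4/n\le C\tau^2\delta$.

Let $P_2$ be the projection onto $\mathcal N$, and define
$$\bar\ell=\frac1{n'}\sum_i(P_2)_{ii}\ell_i''(w_i),\qquad \Omega=\mathrm{diag}\{\ell_i''(w_i)-\bar\ell\}.$$
Then $P_2\Omega P_2$ has trace zero, and $\bar\ell$ is bounded on $\mathcal G$.

By Lemma 3, the empirical variance of the $\ell_i''(0)$ tends in probability to $v_2$. By (13), $\|\Omega\|_F^2\ge n\{v_2-o_P(1)\}$ on $\mathcal G$. However $\mathcal N$ was chosen, (11) gives
$$\|(I-P_2)\Omega\|_F^2\le(n-n')^{1/2}\Big(\sum_i\Omega_{ii}^4\Big)^{1/2}=o(n).$$
Hence
$$\|P_2\Omega P_2\|_F^2\ge\|\Omega\|_F^2-2\|(I-P_2)\Omega\|_F^2\ge n\{v_2-o_P(1)\}.$$

Write $\omega$ as the direction of a standard normal vector in $\mathcal N$, whose length is independent of $\omega$. A centered Gaussian quadratic form has variance twice its squared Frobenius norm and kurtosis at most 15. It follows that $\omega^T\Omega\omega$ has mean zero, variance $2\|P_2\Omega P_2\|_F^2/\{n'(n'+2)\}$ and kurtosis at most 15. On $\mathcal G$, outside an event of probability $o(1)$, we conclude that
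$$E_\omega Y^2\ge v_2\delta^2,\qquad E_\omega Y^4\le9(E_\omega Y^2)^2 .$$

*Step 5: conclusion.* In either case, the Paley–Zygmund inequality gives $P_\omega(|Y|\ge c\delta)\ge1/36$, where $c>0$ does not depend on $\tau$. Fix $\tau$ so small that $P_\omega(|\mathrm{Rem}|>c\delta/2)\le1/72$ and that the term $C\tau$ in (12) is at most $1/4$.

For large $n$, the event on which these bounds apply has probability at least $1/3$. With probability at least $1/216$, one of the at most four ratios $Q$ therefore satisfies $|\log Q|\ge c\delta/8$. By (9),
$$32\eta\ge\{1-\exp(-c\delta/8)\}/216 .$$
Since $\delta\le1$, this gives $\eta\gtrsim\delta$. All bounds were uniform over reductions and kernels, so both theorems follow. ∎

## References

[1] Liu W, Lin H, Liu L, Ma Y, Wei Y, Li Y. Supervised structural learning of semiparametric regression on high-dimensional correlated covariates with applications to eQTL studies. *Statistics in Medicine.* 2023.

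[2] Fan J, Xue L, Yao J. Sufficient forecasting using factor models. *Journal of Econometrics.* 2017;201:292–306.

[3] Jiang F, Ma Y, Wei Y. Sufficient direction factor model and its application to gene expression quantitative trait loci discovery. *Biometrika.* 2019;106:417–432.

[4] Bair E, Hastie T, Paul D, Tibshirani R. Prediction by supervised principal components. *Journal of the American Statistical Association.* 2006;101:119–137.

[5] Giglio S, Xiu D, Zhang D. Prediction when factors are weak. Working paper, Becker Friedman Institute.

[6] Li G, Yang D, Nobel AB, Shen H. Supervised singular value decomposition and its asymptotic properties. *Journal of Multivariate Analysis.* 2016;146:7–17.

[7] Fan J, Ke Y, Liao Y. Augmented factor models with applications to validating market risk factors and forecasting bond risk premia. arXiv:1603.07041.

[8] Bing X, Bunea F, Strimas-Mackey S, Wegkamp M. Prediction in latent factor regression: adaptive PCR and beyond. arXiv:2007.10050.

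[9] Cook RD. Fisher lecture: dimension reduction in regression. *Statistical Science.* 2007;22:1–26.

[10] Le Cam L. On the information contained in additional observations. *Annals of Statistics.* 1974;2:630–649.

[11] Simchowitz M, El Alaoui A, Recht B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *Symposium on Theory of Computing.* 2018.

[12] Celentano M, Montanari A, Wu Y. The estimation error of general first order methods. *Conference on Learning Theory.* 2020.

[13] Rangan S, Schniter P, Fletcher AK. Vector approximate message passing. *IEEE Transactions on Information Theory.* 2019;65:6664–6684.

[14] Langsrud Ø. Rotation tests. *Statistics and Computing.* 2005;15:53–60.

[15] Barber RF, Janson L. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Annals of Statistics.* 2022;50:2514–2544.

[16] Efron B. Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics.* 1975;3:1189–1242.

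[17] Zhong X, Su C, Fan Z. Empirical Bayes PCA in high dimensions. arXiv:2012.11676.

[18] Gross L. Logarithmic Sobolev inequalities. *American Journal of Mathematics.* 1975;97:1061–1083.

[19] Vershynin R. *High-Dimensional Probability.* Cambridge University Press; 2018.

[20] Gill RD, Levit BY. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.* 1995;1:59–79.
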